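# One iteration for all the FEAST shifts of a matrix pencil, and its optimal worst-case cost at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FEAST eigenvalue algorithm spends its time on families of linear systems $(z_kB-A)x_k=b$ with complex shifts. For $B=I$, one Krylov subspace serves all of the shifts. We determine how much of this saving survives for a Hermitian definite pencil that is available only through products with $A$ and $B$. Suppose that the eigenvalues lie in $[-1,1]$, that $B$ has condition number at most $\kappa\ge2$, and that the $m$ shifts satisfy $|z_k|\le2$ and $|\operatorname{Im}z_k|\ge g$, with $g\le10^{-3}$. We prove that, for relative residual $\varepsilon\le(g/\kappa)^{24}$, the worst-case number of products in exact arithmetic is
$$\Theta\Big(\frac{\sqrt\kappa}{g}\log\frac1\varepsilon\cdot\min\Big\{\log 2m+mg,\ \log\frac1\varepsilon\Big\}\Big).$$
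The upper bound comes from a short recurrence whose inner solves with $B$ have a tolerance that does not depend on $\varepsilon$. The lower bound holds for all adaptive randomized algorithms, even when $A$ is known. Thus one circular contour with at most $1/g$ nodes costs a constant times the worst-case cost of one system, while shifts spread along the spectrum can force an extra factor $\log m$.

**Keywords.** FEAST, contour integration, generalized eigenvalue problem, shifted linear systems, inner-outer iteration, lower bounds

**AMS subject classifications.** 65F15, 65F10, 68Q17

## 1. Introduction

Large eigenvalue problems from finite elements or from nonorthogonal basis sets have the form $Ax=\lambda Bx$. Spectral slicing treats them by filtering separate parts of the spectrum independently. When factorizations are too expensive, the filters have to be applied by matrix-vector products alone.

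Gavin and Polizzi [1] studied this setting for the FEAST algorithm [2]. They showed that, for $B=I$, FEAST with iterative solves (IFEAST) is a Krylov subspace method, because all of its shifted systems generate the same subspace. They closed by asking for the same efficiency in the generalized problem.

In this paper we settle the high-accuracy, worst-case form of that question for the shifted systems. We give an iteration that shares its work among all the shifts, and we prove that no algorithm improves on our bound by more than a constant factor.

### 1.1. The FEAST Linear Systems

Let $A$ and $B$ be Hermitian $n\times n$ matrices, with $B$ positive definite, and let $H=B^{-1}A$. This matrix is self-adjoint for the norm $\|x\|_B=(x^*Bx)^{1/2}$. FEAST replaces the spectral projector of $H$ by a quadrature rule $\sum_k\omega_k(z_kB-A)^{-1}B$ on a contour. For each column of the search subspace it must therefore solve
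$$(z_kB-A)x_k=b,\qquad k=1,\dots,m. \tag{1}$$
We use the normalization
$$\kappa^{-1}I\preceq B\preceq I,\qquad \operatorname{spec}(H)\subset[-1,1],\qquad |z_k|\le2,\qquad|\operatorname{Im}z_k|\ge g. \tag{2}$$

An algorithm receives $b$, the shifts, and the parameters $\kappa,g,\varepsilon$. It may multiply $A$ and $B$ by vectors that it chooses adaptively and at random. All other work is free, and arithmetic is exact. It *succeeds* if it returns vectors with $\|b-(z_kB-A)\hat x_k\|\le\varepsilon\|b\|$ for all $k$.

Let $Q(\kappa,g,m,\varepsilon)$ be the least number of products that guarantees success with probability $2/3$ on every input satisfying (2), in every dimension. We write $L=\log(1/\varepsilon)$.

**Theorem 1.** *Let $\kappa\ge2$, $0<g\le10^{-3}$, $m\ge1$ and $0<\varepsilon\le(g/\kappa)^{24}$. Then, up to absolute constants,*
$$Q(\kappa,g,m,\varepsilon)\asymp\frac{\sqrt\kappa\,L}{g}\,\min\{\log2m+mg,\ L\}. \tag{3}$$
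*The upper bound is attained by a deterministic algorithm that stores $O(m)$ vectors. The lower bound holds for real symmetric pencils, even if $A$ is known and only products with $B$ are counted.*

### 1.2. Challenges for the Generalized Problem

For $B=I$, multishift methods solve all of (1) with $O(L/g)$ products, whatever the value of $m$ [3, 4]. For a pencil there are two standard options.

- Solve the systems one at a time. With polynomial preconditioning of $B$, this takes $O(m\sqrt\kappa L/g)$ products at high accuracy.
- Apply a multishift method to $B^{-1}A$. Every outer step then contains an accurate inner solve with $B$, and the total is $O(\sqrt\kappa L^2/g)$.

In units of $\sqrt\kappa L/g$, the better option costs $\min\{m,L\}$. Theorem 1 shows that the true cost is $\log 2m$ as long as $m\le1/g$. It also shows that the nested method is worst-case optimal once $m$ reaches order $L/g$.

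### 1.3. Prior Work: Shifted Systems, Inexact Solves and Lower Bounds

The conflict between shift invariance and general preconditioning is well known; Soodhalter [5] gives an account, together with methods that give up the invariance. Other methods retain it by using polynomial or shift-and-invert preconditioners [6, 7]. Inexact Krylov theory [8, 9] allows the inner tolerance to be relaxed as the outer iteration converges, but the early inner solves still need full accuracy.

A fixed inner tolerance is known to suffice for a single system [10]. It also suffices in eigensolvers written in residual form, which solve each shifted system separately [11] or use a polynomial filter [12]. We know of no published bound of the form (3).

Our iteration predicts the initial guess of each inner solve from earlier ones. That idea is familiar from time-dependent problems [13, 14]. Placing the zeros of the prediction error at prescribed frequencies is the internal model principle of control theory [15], which has also been used in online optimization [16]. Our stability proof is a small-gain argument. The main new ingredient is an outer recurrence for which this argument needs an inner tolerance of only about $1/m$ when $m\le1/g$.

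For the lower bound we expose a Wishart matrix one query at a time, following Braverman, Hazan, Simchowitz and Woodworth [17]; a rectangular version appears in [18]. Determinant potentials were used for eigenspaces in [19]. Sharp bounds for one linear system were proved by Dereziński, Epperly and Meyer [20], building on [21]. These results concern a single matrix, for which additional shifts are free.

## 2. Multishift IFEAST

It is enough to treat shifts in the upper half-plane, since the others are obtained by replacing $(z,A,b)$ with $(-z,-A,-b)$. Suppose that the shifts lie in $J$ cones
$$|z-c_i|\le2|\operatorname{Im}z|,\qquad c_i\in[-2,2],\quad i=1,\dots,J. \tag{4}$$
We can always take $J\le m$, by using the vertices $\operatorname{Re}z_k$. A circle with real center inside the disc $|z|\le2$ lies in two cones, whose vertices are its real points.

Let $s(z)=\exp(-i\arccos(z/4))$, so that $z=2(s+1/s)$. Put $s_k=s(z_k)$ and $\zeta_i=s(c_i)$, and define
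$$f(t)=\Big(1+\frac1J\sum_{i=1}^J\frac{\zeta_i+t}{\zeta_i-t}\Big)^{-1},\qquad u(t)=t\Big(1-\frac{f(t)}{100J}\Big). \tag{5}$$
We show in Appendix A that $u(t)=s_k$ has exactly one solution $t_k$ with $|t_k-s_k|<(1-|s_k|)/2$. The iteration uses the two rational functions
$$\psi(t)=\frac{u(t)}{2(1+u(t)^2)},\qquad \chi(t)=4f(t)^2\prod_{k=1}^m\frac{1-t/t_k}{1-\bar t_kt}. \tag{6}$$
They satisfy
$$\psi(0)=0,\qquad\chi(0)=1,\qquad\psi(t_k)=1/z_k,\qquad\chi(t_k)=0. \tag{7}$$
Let $\psi_i$ and $\chi_i$ denote their Taylor coefficients at $0$.

> **Algorithm 1. Multishift iteration for $(z_kB-A)x_k=b$**
>
> **Start with:** the functions (6), a fixed approximate inverse $M$ of $B$, and a number of steps $K$.
>
> **For each** $j=0,\dots,K-1$:
>
> 1. Form the outer vector $v_j=\sum_{i=1}^j\psi_iw_{j-i}$.
> 2. Form the prediction $y_j=-\sum_{i=1}^j\chi_iw_{j-i}$.
> 3. Set $w_j=y_j+M(b_j+Av_j-By_j)$, where $b_0=b$ and $b_j=0$ for $j>0$.
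>
> **Return** $\hat x_k=z_k^{-1}\sum_{j<K}t_k^{\,j}w_j$ for $k=1,\dots,m$.

Step 3 is one inexact solve of $Bw_j=b_j+Av_j$, started from $y_j$. Each pass applies $A$, $B$ and $M$ once. Since $\psi$ and $\chi$ have degree $O(m)$, the sums in Steps 1 and 2 obey recurrences of length $O(m)$. The outputs are accumulated along the way, so no basis is stored.

### 2.1. Convergence

The inner errors in Algorithm 1 are not small. They cancel in the particular combinations that the algorithm returns, because $\chi(t_k)=0$.

**Theorem 2.** *Let $\operatorname{spec}(H)\subset[-1,1]$, and let the shifts satisfy $|z_k|\le2$, $\operatorname{Im}z_k>0$ and (4). If*
$$\|I-MB\|_B\le\frac1{5000J}\exp\Big(-\sum_{k=1}^m\operatorname{Im}z_k\Big), \tag{8}$$
*then, for every $K$ and $k$,*
$$\|\hat x_k-x_k\|_B\le\frac{4100}{(\operatorname{Im}z_k)^3}\,e^{-K\operatorname{Im}z_k/24}\,\|B^{-1}b\|_B. \tag{9}$$

The proof is in Appendix A. The tolerance (8) does not involve the final accuracy. It also does not become stricter as the shifts approach the real axis inside their cones.

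### 2.2. Solving the Inner Systems with Chebyshev Iterations

**Theorem 3.** *Assume (2) and (4), with $\kappa\ge2$, $g\le1$ and $\varepsilon\le1/2$. Put $L_*=\log(\kappa/(g\varepsilon))$. The systems (1) can be solved to relative residual $\varepsilon$ with $O(L_*/g)$ products with $A$ and*
$$O\Big(\frac{\sqrt\kappa\,L_*}{g}\min\{\log2J+mg,\ L_*\}\Big)$$
*products with $B$, using $O(m)$ stored vectors.*

*Proof.* Chebyshev iteration of degree $d$ gives a polynomial $M$ in $B$ with $\|I-MB\|_B\le2e^{-2d/\sqrt\kappa}$. An error of at most $\varepsilon\|B^{-1}b\|_B/(3\sqrt\kappa)$ in the $B$-norm gives relative residual at most $\varepsilon$.

Sort the shifts into groups with $y\le\operatorname{Im}z_k<2y$, where $y=g,2g,4g,\dots$, and run Algorithm 1 once for each group. For a group of $m_y$ shifts, (8) holds with $d=O(\sqrt\kappa(\log2J+m_yy))$, and (9) requires $K=O(L_*/y)$. Summing $K$ and $Kd$ over the groups gives $O(L_*/g)$ and $O(\sqrt\kappa L_*(g^{-1}\log2J+m))$.

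The other term in the minimum is the classical nested bound, which is verified in Appendix A.3. ∎

Taking $J=m$ proves the upper bound in Theorem 1, since $L_*=O(L)$ there. Theorem 2 allows any fixed linear operator $M$. If a positive definite preconditioner $P$ for $B$ is available, the Chebyshev iteration can use it. Then $\kappa$ becomes the condition number of $P^{-1}B$, with errors measured in the $B$-norm.

## 3. Relationship between Multishift IFEAST and General Algorithms

The factor $1/J$ in (8) might appear to be a weakness of our recurrence. We now show that every algorithm pays for it on some set of shifts. In this section and in Appendix B, put
$$\delta=\min\{0.99,\ 5/\sqrt\kappa\},\qquad\gamma=16g,\qquad s_k=e^{-\gamma+i\varphi_k},\qquad\varphi_k=\frac{2\pi(m+k)}{6m}, \tag{10}$$
and let $S=\operatorname{diag}(s_1,\dots,s_m)$.

### 3.1. Every Algorithm Obeys a Small Matrix Recursion

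On a suitable random pencil, the progress of any algorithm is described by an $m\times m$ Gram matrix. It records the parts of the $m$ solutions that have not yet been explored. With $\mathbf 1$ the vector of ones, the recursion is
$$G_0=\mathbf 1\mathbf 1^*,\qquad G_j=G_{j-1}-\delta\,(a_ja_j^*-Sa_ja_j^*S^*),\qquad a_ja_j^*\preceq G_{j-1}. \tag{11}$$
The vectors $a_j\in\mathbb C^m$ represent the choices of the algorithm.

**Proposition 4.** *Under the hypotheses of Theorem 1 there is a set of $m$ shifts satisfying (2) with the following property. Suppose that an algorithm knows $A$, uses at most $Q$ products with $B$, and succeeds with probability $2/3$ on every real symmetric pencil satisfying (2). Then (11) has a solution of length $q=2Q+2m$ with $(G_q)_{kk}\le\varepsilon^{1/2}$ for all $k$.*

### 3.2. The Recursion Converges Slowly

**Proposition 5.** *Let $0<\delta\le0.99$, $0<\gamma\le0.016$ and $\ell\ge12\log(1/\gamma)$. Suppose that a solution of (11) has $(G_q)_{kk}\le e^{-\ell}$ for all $k$.*

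*(a) If $m\le1/(28\gamma)$, then $\delta q\ge\ell\log(1+13m)/(624\gamma)$.*

*(b) If $m\le\ell/(40\gamma)$, then $\delta q\ge m\ell/10$.*

Both propositions are proved in Appendix B.

The following picture explains part (a), although the proof does not use it. If the $s_k$ were spread evenly around a whole circle and $G_j$ were circulant, the eigenvalues of $G_j$ would be masses on a cycle of $m$ sites. One step moves a fraction $\delta$ of the mass at one site to the next site, and mass decays only when it moves. Whatever is left behind must wait for a full lap. Each site should therefore be emptied to a fraction of about $1/m$, which takes about $\delta^{-1}\log m$ steps.

*Proof of the lower bound in Theorem 1.* Take $\ell=L/2$, so that $\ell\ge12\log(\kappa/g)\ge91$. An algorithm for $m$ shifts also handles fewer shifts. We may therefore apply part (a) with $m_1=\min\{m,\lfloor1/(28\gamma)\rfloor\}$ shifts, and part (b) with $m_2=\min\{m,\lfloor\ell/(40\gamma)\rfloor\}$ shifts.

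In each case the resulting bound on $q$ exceeds four times the number of shifts, so $Q\ge q/4$. Since $1/\delta\ge\sqrt\kappa/5$,
$$Q\gtrsim\frac{\sqrt\kappa L}{g}(\log2m_1+m_2g).$$
If $m_2<m$, then $m_2g\gtrsim L$. If $m_2=m$, then $\log2m\le\log2m_1+O(mg)$. Either way (3) follows. ∎

## 4. Results and Discussion

We illustrate the bounds with two arrangements of contours. The statements below are operation counts, not numerical experiments.

### 4.1. Example I: One Contour

For one circle we have $J=2$. If it carries at most $1/g$ nodes, Theorem 3 solves all of its systems with $O(\sqrt\kappa L_*/g)$ products. In the range of Theorem 1, this is the worst-case cost of a single system. The only loss relative to $B=I$ is the factor $\sqrt\kappa$, which is unavoidable.

### 4.2. Example II: Slicing the Whole Spectrum

Cover $[-1,1]$ by $p\ge2$ adjacent circles of radius $1/p$. Give each a fixed number of nonreal trapezoidal nodes, and let the slices share a starting vector. Then $m$, $J$ and $1/g$ are all of order $p$. The upper bounds, in units of $\sqrt\kappa L_*$, are as follows.

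| Method | Products with $B$ |
|---|---|
| One system at a time | $O(p^2)$ |
| Nested multishift method | $O(pL_*)$ |
| Algorithm 1 | $O(p\log p)$ |

For large $p$ and high accuracy, Theorem 1 shows that $p\log p$ cannot be improved uniformly over sets of shifts with these values of $m$ and $g$. The hard shifts have the same shape as in this example: they lie at height of order $g$, and their real parts are spread along an interval of the spectrum.

## 5. Conclusion

Much of the shift invariance behind IFEAST can be recovered for a Hermitian definite pencil. One sequence of low-accuracy inner solves serves a whole family of shifts, and $O(m)$ vectors suffice. At high accuracy, the worst-case price of passing from $I$ to $B$ is the factor $\sqrt\kappa\min\{\log2m+mg,L\}$ over the multishift bound $L/g$.

The lower bound concerns the solution of all the shifted systems. It does not apply to an eigensolver that avoids solving them. We have not optimized the constants or the exponent $24$, and we have not analyzed rounding errors. A version of Algorithm 1 that adapts its coefficients to the spectrum, as MINRES does, would be a natural next step.

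## Appendix A. Convergence Bounds

### A.1. The Scalar Functions

Write $y=\operatorname{Im}z_k$, $s_k=e^{-\beta-i\phi}$ and $d=1-|s_k|$. Then
$$z_k=4\cos\phi\cosh\beta+4i\sin\phi\sinh\beta.$$
From $|z_k|\le2$ we get $\sin\phi\ge\sqrt3/2$, and hence $y/4\le\sinh\beta\le y/\sqrt{12}$. Since $d=2\sinh\beta/(1+e^\beta)$,
$$y/6\le d\le y/3,\qquad d<1/2. \tag{12}$$
On the upper half of the disc $|z|\le2$ we have $|s'(z)|\le1/\sqrt{12}$. Thus (4) and (12) give $|s_k-\zeta_i|\le4d$ for some $i$.

Let $\eta=1/(100J)$ and $|t|<1$. Each term of the sum in (5) has real part $(1-|t|^2)/|\zeta_i-t|^2>0$. Therefore $f$ is analytic and nonzero, $f(0)=1/2$, and $\operatorname{Re}f\ge|f|^2$. It follows that $|1-\eta f|^2\le1-\eta|f|^2$, so
$$|u(t)|\le|t|,\qquad1-|u(t)|\ge\tfrac12\eta|f(t)|^2. \tag{13}$$

On the circle $|t-s_k|=d/2$ we have $1-|t|^2\ge d/2$ and $|t-\zeta_i|\le9d/2$. Keeping only the $i$th term in (5) gives $|f(t)|\le41Jd$. Hence $|u(t)-t|\le0.41d<|t-s_k|$. By Rouché's theorem, $u-s_k$ has exactly one zero $t_k$ inside this circle. By (12),
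$$e^{-y}\le1-\tfrac32d\le|t_k|\le1-\tfrac12d\le e^{-y/12}. \tag{14}$$
Now (7) follows from the definitions. Each Blaschke factor has modulus at most one, so
$$|\chi(t)|\le4|f(t)|^2\exp\Big(\sum_k\operatorname{Im}z_k\Big). \tag{15}$$

Finally, let $\lambda\in[-1,1]$ and $\cos\theta=\lambda/4$, with $0<\theta<\pi$. Then
$$|1-\lambda\psi|=\frac{|u-e^{i\theta}|\,|u-e^{-i\theta}|}{|1+u^2|}.$$
Both factors in the numerator are at least $1-|u|$, and one of them is at least $\sin\theta\ge\sqrt{15}/4$. Because $H$ is self-adjoint in the $B$-norm,
$$\|(I-\psi(t)H)^{-1}\|_B\le\frac3{1-|u(t)|}. \tag{16}$$

### A.2. Proof of Theorem 2

Let $w(t)=\sum_{j\ge0}w_jt^j$ be the formal series generated by Algorithm 1. Steps 1 and 2 produce the series $\psi w$ and $(1-\chi)w$. Step 3 then says
$$\big(MB+\chi(I-MB)-\psi MA\big)w=Mb.$$
With $E=(MB)^{-1}-I$, this becomes
$$\big(I-\psi(t)H+\chi(t)E\big)w(t)=B^{-1}b. \tag{17}$$
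By (8), $\|E\|_B\le\exp(-\sum_k\operatorname{Im}z_k)/(4999J)$. Combining this with (13), (15) and (16), we find for $|t|<1$ that
$$\|(I-\psi H)^{-1}\chi E\|_B\le\frac{600J}{|f|^2}\cdot\frac{4|f|^2}{4999J}<\frac12.$$
Thus (17) has an analytic solution in the unit disc. Its Taylor series is $w$, by uniqueness of the formal solution, and
$$\|w(t)\|_B\le\frac{6}{1-|t|}\|B^{-1}b\|_B.$$
At $t=t_k$, the term with $E$ vanishes by (7). Hence $w(t_k)=z_kx_k$ exactly.

Let $r=e^{-y/24}$. Then $|t_k|\le r^2$ by (14), and $1-r\ge y/26$. Cauchy's estimate gives $\|w_j\|_B\le6r^{-j}(1-r)^{-1}\|B^{-1}b\|_B$. Therefore
$$|z_k|\,\|\hat x_k-x_k\|_B\le\sum_{j\ge K}|t_k|^j\|w_j\|_B\le\frac{6r^K}{(1-r)^2}\|B^{-1}b\|_B.$$
Since $|z_k|\ge y$, this proves (9). ∎

### A.3. The Nested Bound

Run Algorithm 1 with $\chi\equiv1$, $u(t)=rt$ and $t_k=s_k/r$, where now $r=e^{-g/12}$. Then $|t_k|\le r$ by (12), and the right side of (16) is at most $40/g$.

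If $\|E\|_B\le g/80$, equation (17) gives $\|w(t)\|_B\le80g^{-1}\|B^{-1}b\|_B$ throughout the disc. It also gives
$$\|w(t_k)-z_kx_k\|_B\le3200g^{-2}\|E\|_B\|B^{-1}b\|_B.$$
So $K=O(L_*/g)$ steps with Chebyshev degree $O(\sqrt\kappa L_*)$ suffice, for any number of shifts.

## Appendix B. Lower Bounds

We use two standard facts. Let $C$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $W=CC^T$.

- **(W1)** If $n/N\to\theta^2<1$, the extreme eigenvalues of $W$ converge in probability to $(1\pm\theta)^2$ [22].
- **(W2)** The Schur complement of an $r\times r$ principal block of $W$ is a Wishart matrix with the same scale and $N-r$ degrees of freedom. It is independent of the eliminated rows and columns [23, Theorem 3.2.10].

### B.1. The Hard Pencil

Let $n_1=\lfloor\delta N/100\rfloor$, $n_2=\lfloor(1-\delta)N\rfloor$ and $n=n_1+n_2$. Let $\Pi$ project onto the first $n_1$ coordinates. We take
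$$B=W,\qquad A=\tfrac12\delta\,\Pi,\qquad b=e_n.$$
Throughout, $N\to\infty$ with all other parameters fixed.

Here $\theta^2=1-0.99\delta$. By (W1), the condition number of $W$ tends to $(1+\theta)^4/(0.99\delta)^2$. This is below $0.66\kappa$ if $\delta=5/\sqrt\kappa$, and below $1.8$ if $\delta=0.99$.

The nonzero eigenvalues of $W^{-1}\Pi$ are the reciprocals of the eigenvalues of the Schur complement on the first block. By (W1) and (W2), the smallest eigenvalue of that complement tends to $0.81\delta$. So, with probability tending to one, the pencil satisfies (2) after both matrices are divided by a fixed constant. This scaling does not affect the problem, and we omit it. On the same event, $W\succeq\kappa^{-1}I$.

With $s_k$ as in (10), define
$$\mu_k=\delta\Big(1-\frac{s_k}{10}\Big),\qquad\sigma_k=\Big(1-\frac{s_k}{10}\Big)\Big(1-\frac1{10s_k}\Big),\qquad z_k=\frac1{2\sigma_k},\qquad D_k=10s_k\Pi+(I-\Pi).$$
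Then
$$z_kB-A=z_k(W-\delta\sigma_k\Pi),\qquad(\mu_kI-\delta\sigma_k\Pi)D_k=\mu_kI. \tag{18}$$
We have $\varphi_k\in[\pi/3,2\pi/3]$ and
$$\sigma_k=1.01-0.2\cosh\gamma\cos\varphi_k+0.2i\sinh\gamma\sin\varphi_k.$$
Thus $0.9\le|\sigma_k|\le1.12$ and $\operatorname{Im}\sigma_k\ge0.17\gamma$. It follows that $|z_k|\le1$ and $|\operatorname{Im}z_k|\ge\gamma/16=g$. Also, $\operatorname{Im}\mu_k<0$ and $|\mu_k|\le13|\operatorname{Im}\mu_k|$.

### B.2. Proof of Proposition 4

**Exposing the matrix.** Split every query into its real and imaginary parts. After the algorithm stops, query the real and imaginary parts of its $m$ outputs as well. By orthogonalizing, and padding if necessary, we obtain $q=2Q+2m$ real orthonormal queries $p_1,\dots,p_q$. Each is determined by the random seed and the earlier replies. Let $P_j$ be the orthogonal projector onto the complement of $p_1,\dots,p_j$.

Perform Cholesky elimination in the order of the queries:
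$$W_0=W,\qquad h_j=\frac{W_{j-1}p_j}{(p_j^TW_{j-1}p_j)^{1/2}},\qquad W_j=W_{j-1}-h_jh_j^T.$$
Then $W_j$ annihilates $p_1,\dots,p_j$, so the first $j$ replies are determined by these queries and $h_1,\dots,h_j$. Write $h_j=\tau_jp_j+\xi_j$, with $\xi_j=P_jh_j$.

By rotational invariance, (W2) and induction, $W_{j-1}$ is conditionally Wishart on the range of $P_{j-1}$, with $N-j+1$ degrees of freedom. Given the past, $N\tau_j^2$ is therefore chi-squared with $N-j+1$ degrees of freedom, and $\xi_j\sim\mathcal N(0,P_j/N)$.

Chebyshev's inequality shows that the following hold for all $j\le q$, with errors at most $N^{-1/4}$ and with probability tending to one:

- $\tau_j=1+o(1)$, $\ \|\Pi\xi_j\|^2=\delta/100+o(1)$ and $\|(I-\Pi)\xi_j\|^2=1-\delta+o(1)$;
- both $\xi_j$ and $\Pi\xi_j$ have inner product $o(1)$ with each of $b,p_1,\dots,p_j,\xi_1,\dots,\xi_{j-1}$.

In particular,
$$\xi_j^TD_k\xi_j=1-\mu_k+o(1),\qquad(D_l\xi_j)^*(D_k\xi_j)=1-\delta+\delta s_k\bar s_l+o(1). \tag{19}$$
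The algorithm succeeds with probability at least $2/3-o(1)$. For every large $N$ we can thus fix an outcome on which it succeeds, the pencil satisfies (2), and all these estimates hold.

**The Gram matrices.** For each shift, define
$$X_0^k=b,\qquad(a_j)_k=p_j^TX_{j-1}^k,\qquad X_j^k=X_{j-1}^k-(a_j)_kD_k\xi_j.$$
Put $r_j^k=P_jX_j^k$ and $(G_j)_{kl}=(r_j^l)^*r_j^k$. All of these quantities are bounded independently of $N$.

Since $(a_j)_k=p_j^Tr_{j-1}^k$ and $p_j$ is a unit vector, $a_ja_j^*\preceq G_{j-1}$. Moreover,
$$r_j^k=\big(r_{j-1}^k-(a_j)_kp_j\big)-(a_j)_kD_k\xi_j+o(1).$$
The vectors in parentheses have Gram matrix $G_{j-1}-a_ja_j^*$, and they are asymptotically orthogonal to every $D_l\xi_j$. By (19), the recursion (11) holds up to $o(1)$. Pass to a subsequence along which all $a_j$ and $G_j$ converge. The limits satisfy (11) exactly.

**Success forces a small diagonal.** Fix $k$ and drop it from the notation, so that $a_j$ now denotes the scalar $(a_j)_k$. Write $X=X_q=b-\sum_ja_jD\xi_j$, and define
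$$T=\sum_{j=1}^qh_jh_j^T+\mu P_q-\delta\sigma\Pi.$$
The estimates above give $p_j^TX=a_j+o(1)$ and $\xi_j^TX=-(1-\mu)a_j+o(1)$. Hence $h_j^TX=\mu a_j+o(1)$. Using (18) and $\Pi b=0$,
$$\begin{aligned}TX&=\mu\sum_ja_j(p_j+\xi_j)+\mu\Big(X-\sum_ja_jp_j\Big)-\delta\sigma\Pi X+o(1)\\&=\mu\sum_ja_j\xi_j+(\mu I-\delta\sigma\Pi)X+o(1)=\mu b+o(1).\end{aligned}$$

The output $\hat x$ lies in the complex span of the queries. Therefore
$$T(z\hat x)=(zB-A)\hat x=b-e,\qquad\|e\|\le\varepsilon.$$
The vector $Y=X-\mu z\hat x$ thus satisfies $TY=\mu e+o(1)$ and $P_qY=r_q$. Now
$$\operatorname{Im}(Y^*TY)=\operatorname{Im}\mu\,\|r_q\|^2-\delta\operatorname{Im}\sigma\,\|\Pi Y\|^2,$$
and both terms on the right are nonpositive. It follows that
$$\|r_q\|^2\le13\,\varepsilon\,\|Y\|+o(1).$$

It remains to bound $Y$. From $\|(zB-A)^{-1}\|\le\kappa/g$ we get $\|\hat x\|\le2\kappa/g$. The diagonal of (11) gives $\delta(1-e^{-2\gamma})\sum_j|a_j|^2\le1$ in the limit. Since $\|X\|^2=\sum_j|a_j|^2+\|r_q\|^2+o(1)$, we have $\|X\|\le\kappa/g$ for large $N$. Hence $\|Y\|\le4\kappa/g$, and in the limit
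$$(G_q)_{kk}\le52\kappa\varepsilon/g\le\varepsilon^{1/2}.\qquad∎$$

### B.3. Proof of Proposition 5

Every $G_j$ is positive semidefinite. With $\nu=1-e^{-2\gamma}\in[\gamma,2\gamma]$, we have
$$(G_j)_{kk}=(G_{j-1})_{kk}-\delta\nu|(a_j)_k|^2,\qquad|(a_j)_k|^2\le(G_{j-1})_{kk}.$$
So the diagonal entries are positive and nonincreasing.

For a window of steps $i<j\le l$, define the *flow* $\Phi=\delta\sum_{i<j\le l}a_ja_j^*$. Summing (11) gives
$$\Phi-S\Phi S^*=G_i-G_l. \tag{20}$$
We claim that, for every positive definite $\Lambda$,
$$\log\det(\Lambda+G_l+\Phi)-\log\det(\Lambda+G_l)\le5\delta(l-i). \tag{21}$$
To see this, put
$$R_j=\Lambda+G_j+\delta\sum_{j<j'\le l}Sa_{j'}a_{j'}^*S^*.$$
Then $R_j=R_{j-1}-\delta a_ja_j^*$ and $a_ja_j^*\preceq R_{j-1}$. Hence
$$\det R_j\ge(1-\delta)\det R_{j-1}\ge e^{-5\delta}\det R_{j-1}.$$
Since $R_l=\Lambda+G_l$, and $R_i=\Lambda+G_l+\Phi$ by (20), the claim follows.

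**Part (a).** For a window starting at $i$, let $\Lambda$ be the diagonal part of $G_i$. A hat denotes multiplication by $\Lambda^{-1/2}$ on both sides. Put $F_k=\hat\Phi_{kk}$. One step increases each $F_k$ by at most $\delta$.

End the window as soon as $\max_kF_k\ge6m$, or at step $q$, and start the next window there. In every window $F_k\le7m$. Every window except possibly the last has $\delta(l-i)\ge6m$.

We first bound the norm of $\hat\Phi$. Write $S=e^{-\gamma}Z$. The entries of the diagonal matrix $Z$ are distinct roots of unity of order dividing $6m$. Averaging $Z^jVZ^{*j}$ over $0\le j<6m$ therefore gives the diagonal part of any matrix $V$.

By (20), $\hat\Phi\preceq Z\hat\Phi Z^*+\hat G_i$. Iterating, we obtain for $0\le j<6m$
$$\hat\Phi\preceq Z^j\hat\Phi Z^{*j}+\sum_{j'=0}^{6m-1}Z^{j'}\hat G_iZ^{*j'}=Z^j\hat\Phi Z^{*j}+6mI.$$
Averaging over $j$ gives $\hat\Phi\preceq\operatorname{diag}(F_k)+6mI\preceq13mI$. By concavity of $\log(1+x)$ on $[0,13m]$,
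$$\log\det(I+\hat\Phi)\ge\frac{\log(1+13m)}{13m}\sum_kF_k.$$
Hadamard's inequality gives $\log\det(I+\hat G_l)\le m$. Thus (21) yields
$$\frac{\log(1+13m)}{13m}\sum_kF_k\le5\delta(l-i)+m. \tag{22}$$

Across the window, the $k$th diagonal entry of $G$ is multiplied by $1-\nu F_k$. Since $\nu F_k\le14\gamma m\le1/2$, this factor is at least $e^{-4\gamma F_k}$. For each $k$, the sum of $F_k$ over all windows is consequently at least $\ell/(4\gamma)$.

There are at most $1+\delta q/(6m)$ windows. Summing (22) over them gives
$$\frac{\ell\log(1+13m)}{52\gamma}\le6\delta q+m.$$
The term $m\le1/(28\gamma)$ is less than half of the left side. This proves (a).

**Part (b).** Use the single window $0<j\le q$, and take $\Lambda=\lambda I$ with $\lambda=me^{-\ell}/\gamma$. Solving (20) gives $\Phi=\sum_{j\ge0}S^j(G_0-G_q)S^{*j}$. Since $\|G_q\|\le me^{-\ell}$,
$$\Lambda+\Phi\succeq\mathcal C,\qquad\mathcal C_{kl}=\frac1{1-s_k\bar s_l}.$$
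Cauchy's determinant formula gives
$$\det\mathcal C=\nu^{-m}\prod_{k<l}\Big(1+\frac{\sinh^2\gamma}{\sin^2((\varphi_l-\varphi_k)/2)}\Big)^{-1}.$$
Here $\sin((\varphi_l-\varphi_k)/2)\ge(l-k)/(2m)$ and $\sinh\gamma\le3\gamma/2$. Therefore
$$\log\det\mathcal C\ge-m\int_0^\infty\log\Big(1+\frac{9\gamma^2m^2}{x^2}\Big)dx=-3\pi\gamma m^2.$$
Hadamard's inequality gives $\det(\Lambda+G_q)\le(2\lambda)^m$. So (21) implies
$$5\delta q\ge m\big(\ell-\log(2m/\gamma)-10\gamma m\big).$$
By hypothesis, $10\gamma m\le\ell/4$ and $\log(2m/\gamma)\le\log(\ell/20)+2\log(1/\gamma)\le\ell/4$. This proves (b). ∎

## References

1. B. Gavin and E. Polizzi, *An improved Krylov eigenvalue strategy using the FEAST algorithm with inexact system solves*, arXiv:1706.00692, 2017.
2. E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B, 79 (2009).
3. R. Freund, *On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices*, Numer. Math., 57 (1990).
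4. B. Jegerlehner, *Krylov space solvers for shifted linear systems*, arXiv:hep-lat/9612014, 1996.
5. K. M. Soodhalter, *Two recursive GMRES-type methods for shifted linear systems with general preconditioning*, Electron. Trans. Numer. Anal., 45 (2016).
6. T. Bakhos, P. Kitanidis, S. Ladenheim, A. K. Saibaba and D. Szyld, *Multipreconditioned GMRES for shifted systems*, arXiv:1603.08970, 2016.
7. G. Ramirez-Hidalgo, *An integral-based framework for preconditioning $f(A)b$*, arXiv:2608.01003, 2026.
8. V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003).
9. J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004).
10. G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53 (1988).
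11. B. Gavin, A. Międlar and E. Polizzi, *FEAST eigensolver for nonlinear eigenvalue problems*, J. Comput. Sci., 27 (2018).
12. N. Kodali, K. Ramakrishnan and P. Motamarri, *Residual-based Chebyshev filtered subspace iteration for sparse Hermitian eigenvalue problems tolerant to inexact matrix-vector products*, arXiv:2503.22652, 2025.
13. P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998).
14. J. Kolafa, *Time-reversible always stable predictor-corrector method for molecular dynamics of polarizable molecules*, J. Comput. Chem., 25 (2004).
15. B. A. Francis and W. M. Wonham, *The internal model principle of control theory*, Automatica, 12 (1976).
16. N. Bastianello, R. Carli and S. Zampieri, *Internal model-based online optimization*, IEEE Trans. Automat. Control, 69 (2024).
17. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
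18. H. Zhang et al., *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
19. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.
20. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
21. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).
22. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.
23. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
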